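# A decentralized algorithm that hides the network: round-optimal topology-hiding computation from learning with errors

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to analyze a network by a decentralized algorithm is that its members do not want to disclose their links. The messages of such an algorithm, however, can disclose a great deal. Topology-hiding protocols prevent this, but the known protocols for general graphs give up locality: they need a number of rounds polynomial in the size of the network, even when its diameter is tiny.

Our main result is that every $T$-round decentralized algorithm with polynomial-time local computation can be replaced by an $O(T)$-round algorithm with the same outputs, in which no coalition learns anything beyond its own inputs, links and outputs. Coalitions may have any size, but they are fixed in advance and follow the protocol. We assume learning with errors with a subexponential modulus-to-noise ratio, a common random string, and a known bound $N$ on the names of the nodes. Messages have length polynomial in $N$, $T$ and the security parameter. In particular, any efficiently computable function of a connected network, such as its top eigenvectors, can be computed in this way in $O(\mathrm{diam}(G))$ rounds, given a constant-factor bound on the diameter. For rapidly mixing networks of small degree, and coalitions that miss a constant fraction of the total degree, we also give a version whose cost depends on the size of the network only through the security parameter.

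*Keywords:* Decentralized algorithm; Privacy; Topology-hiding computation; Locality; Spectral analysis

## 1. Introduction

In a social or peer-to-peer network, the graph is both the object that one wants to study and the secret that its members want to keep. Kempe and McSherry [1] proposed to resolve this conflict by letting the network analyze itself. Their algorithm computes eigenvectors of the adjacency matrix while each node talks only to its neighbors, and on well-connected graphs with an eigengap it takes polylogarithmically many rounds. They argued informally that this protects privacy, and asked what formal guarantees a decentralized algorithm can offer.

Talking only to neighbors is not in itself a guarantee. In the Push-Sum routine of [1], the first round in which a node's weight is nonzero equals its distance from the initiator. If that distance is one and the simple random walk is used, the weight also reveals the initiator's degree. More elaborate attacks recover the inputs of distant nodes from averaging transcripts [2].

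The natural formal guarantee is *topology-hiding computation* [3]: whatever a coalition sees during the protocol, it could have generated from its own links, inputs and outputs. Akavia, LaVigne, and Moran [4] showed that this is achievable on all graphs. Their protocol carries ciphertexts along a random walk that covers the network, which takes $O(\kappa N^3)$ rounds for security parameter $\kappa$ and at most $N$ nodes. Any protocol that visits the nodes one at a time needs linearly many rounds, even on a graph of diameter two. Privacy then costs the speed that made decentralization attractive. We show that this loss is unnecessary.

### 1.1. Our contributions

We prove that *privacy increases the number of rounds by only a constant factor*. Every task that a network can solve in $T$ rounds, with polynomial-time local computation, can be solved in $72T$ rounds so that no coalition learns more than its outputs (Theorem 1). Nothing is assumed about degrees, connectivity or expansion, and $T$ may be much smaller than the diameter. The coalition may contain all nodes but one.

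Coalitions are static and semi-honest: their members follow the protocol and pool what they see. We use the learning with errors (LWE) assumption [5] with a subexponential modulus-to-noise ratio, and a common uniformly random string. Messages are of polynomial length.

The core of the proof is a private version of linear iteration, the operation underlying both Push-Sum and the power method. Any $L$-step linear iteration modulo a suitable prime can be run in $3L$ rounds so that a designated receiver learns its final value and nothing else is revealed (Theorem 4). Linear iteration is fast because one message superimposes exponentially many walks. The difficulty is to remove a layer of encryption from all of these walks at once. We do so by passing short hashes against the direction of the iteration.

We add two consequences. First, a connected network that does not know its diameter can still stop after $O(\mathrm{diam}(G))$ rounds, revealing only $\lceil\log_2 \mathrm{diam}(G)\rceil$ in addition to the outputs (Corollary 11). Second, if the nodes outside the coalition hold a $\delta$ fraction of the total degree, long messages can be avoided. The overhead is then polynomial in $\kappa$, $1/\delta$, the mixing time, and the size of a single node's computation (Theorem 12).

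### 1.2. Applications

In all applications, the guarantee concerns the process of computing. Whether the outputs themselves are safe to release is a separate question.

#### 1.2.1. Spectral analysis

The top $k$ eigenvectors of a symmetric weighted adjacency matrix can be approximated in polynomial time. By Theorem 1, each node can therefore obtain its own $k$ coordinates, and nothing else, in $O(D)$ rounds, where $D$ is a known bound on the diameter. The same holds for every efficiently computable function of the network. This is optimal in general, since even a broadcast needs $\mathrm{diam}(G)$ rounds.

When short messages matter, Theorem 12 applies directly to the algorithm of [1], run for a fixed number of steps at a fixed precision.

#### 1.2.2. Local algorithms

A maximal independent set can be found with high probability in $O(\log N)$ rounds [6]. By Theorem 1, the same bound holds when each node may learn only whether it was selected. Likewise, a user of a social network can learn a statistic of all users within distance three in a constant number of rounds, without learning anything more about who they are or how they are linked.

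### 1.3. Related work

Moran, Orlov, and Richelson [3] introduced topology-hiding computation. Their protocol and that of Hirt et al. [7] have cost exponential in the diameter. Akavia and Moran [8] handled cycles and trees, and [4] handled all graphs. Later work treated crashes [9], reduced communication [10], and removed the need for algebraic assumptions [11]. We know of no earlier protocol from standard assumptions that tolerates arbitrary coalitions on all graphs, has polynomial communication, and runs in a number of rounds bounded in terms of the diameter. Our assumptions differ from those of [4], which can be based on decisional Diffie–Hellman. Some computational assumption is necessary, since the problem implies oblivious transfer [12].

Parter and Yogev [13] compile $T$-round algorithms into $\tilde O(T\cdot \mathrm{diam}(G)\cdot\mathrm{poly}(\Delta))$-round algorithms on 2-connected graphs of maximum degree $\Delta$. Their messages are short and their security is unconditional, but it holds against a single node and does not hide the graph. Dufoulon et al. [14] study a local notion of privacy for the maximal independent set problem.

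We borrow several tools. The "locks" of Section 2.2 combine laconic encryption [15,16] with the key-shrinking idea of [17]; a closely related combination appears in [18]. Our masks come from the key agreement implicit in dual Regev encryption [19]. We obtain hidden bits by the square-root trick of [20], and reduce circuits to low-degree polynomials by [21]. Letting a neighborhood act as a trusted party goes back to [3], and the correlated walks of Section 3.4 are from [4]. What is new here is the way in which locks are nested and superimposed, so that their cost does not multiply from hop to hop, and the resulting round bounds.

## 2. The algorithm

A network is an undirected graph $G$ whose nodes are distinct *names* in $[N]=\{1,\dots,N\}$. Node $v$ knows $N$, its name, the set $\Gamma[v]$ consisting of itself and its neighbors, and a private bit string $\mathrm{in}_v$ of fixed length. Communication proceeds in synchronous rounds. All nodes can read a common random string, chosen independently of the network. All size parameters, including $N$, are bounded by polynomials in $\kappa$, and $\kappa$ is sufficiently large.

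A *coalition* is a set $C$ of nodes, and the other nodes are *honest*. The coalition's *view* consists of the common string and its members' inputs, coins and received messages. Let $G_C$ be the graph formed by the members, their incident edges, and the named endpoints of these edges.

A protocol computes outputs $(\mathrm{out}_v)$ *privately* if two conditions hold. First, the outputs are correct except with negligible probability. Second, there is a probabilistic polynomial-time simulator that, given the common string, $G_C$ and $(\mathrm{in}_v,\mathrm{out}_v)_{v\in C}$, produces a view indistinguishable from the real one. This must hold for all networks, inputs and coalitions. Throughout, *indistinguishable* refers to polynomial-size circuits, and *close* means at negligible statistical distance.

**The LWE assumption.** There are a constant $\epsilon>0$ and efficiently samplable distributions $\chi=\chi_m$ on integers of magnitude at most $\mathrm{poly}(m)$ with the following property. Let $q\le 2^{m^\epsilon}$, let $A$ be a uniform matrix over $\mathbb Z_q$ with $m$ rows and polynomially many columns, let $s\in\mathbb Z_q^m$ be uniform, and let $e$ have independent entries drawn from $\chi$. Then $(A,A^Ts+e)$ is indistinguishable from uniform.

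By a hybrid argument, the same holds for polynomially many independent pairs $(s,e)$ with one matrix $A$.

### 2.1. Linear iteration

Fix a length $L\ge1$, and put $\beta=2^\kappa$. Let $q\equiv3\pmod 4$ be a public prime with $\beta^{2L+3}<q<2\beta^{2L+3}$, and let $\ell=\lceil\log_2q\rceil$.

In a *linear iteration* of width $W$, each node $v$ owns the *cells* $g=(v,t,i)$, for times $0\le t\le L$ and registers $1\le i\le W$. The value of a cell is

$$y_g=b_g+\sum_h a_{gh}\,y_h \pmod q,$$

where $h$ ranges over the cells of time $t-1$ owned by nodes in $\Gamma[v]$. The constants $b_g$ and the coefficients $a_{gh}$ are private inputs of $v$. A public name $z$ is the *receiver*. Its output is the value of the cell $o=(z,L,1)$, and other nodes have no output. We allow the name $z$ to be unused.

We will repeatedly *decode*, that is, recover $y\in\mathbb Z_q$ from the numbers $u_i=2^iy+\varepsilon_i$ for $0\le i<\ell$, where $|\varepsilon_i|<q/8$. The residue $u_{i+1}-2u_i$ determines the integer $\varepsilon_{i+1}-2\varepsilon_i$. These integers determine $\varepsilon_{\ell-1}-2^{\ell-1}\varepsilon_0$, and rounding then yields $\varepsilon_0$.

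We bring the iteration into a normal form in two steps.

1. Replace each cell $g$ by $\ell$ cells $(g,i)$ with values $2^iy_g$. The cell $(g,i)$ has constant $2^ib_g$, and adds those cells $(h,j)$ for which bit $j$ of $2^ia_{gh}\bmod q$ is one. We run $\ell$ independent copies of the protocol in parallel, the $i$th with output cell $(o,i)$. By decoding, it suffices that each copy has error less than $q/8$.
2. In each copy, add a *guard* register with all constants zero. A guard cell of $v$ adds all guard cells of the previous time in $\Gamma[v]$. The output cell additionally adds the guard cells of time $L-1$ in $\Gamma[z]$. Guard cells have value zero, so the output is unchanged.

From now on we consider one copy, and again call its width $W$ and its output cell $o$. Thus

$$y_g=b_g+\sum_{h\in\mathrm{pred}(g)}y_h,$$

where the set $\mathrm{pred}(g)$ is known to the owner of $g$ and has at most $NW$ elements.

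### 2.2. Private linear iteration

Choose $m=\mathrm{poly}(\kappa)$ with $m\ge\kappa$ and $q\le2^{m^\epsilon}$. Put

$$\mu=m\ell+2\kappa,\qquad \lambda=1+(m+\mu)\ell,\qquad M=1+N\lambda+\mu,\qquad J=Nm\ell .$$

The common string supplies uniform matrices $A\in\mathbb Z_q^{m\times\mu}$, $B\in\mathbb Z_q^{m\times M}$ and $U\in\mathbb Z_q^{J\times m}$.

**Hashes.** We consider vectors $x=(1,x^{(1)},\dots,x^{(N)},\rho)\in\{0,1\}^M$, with *blocks* $x^{(u)}\in\{0,1\}^\lambda$ and with $\rho\in\{0,1\}^\mu$. Define

$$\mathrm{hash}(x)=(1,\mathrm{bits}(Bx),0,\dots,0)\in\{0,1\}^\lambda .$$

Let $R\in\mathbb Z^{m\times\lambda}$ be the fixed matrix that reassembles the bits, so that $R\,\mathrm{hash}(x)=Bx$.

**Locks.** For $\Phi\in\mathbb Z_q^{Nm\times M}$, let $\Phi^\uparrow\in\mathbb Z_q^{J\times M}$ be the stack of the matrices $2^i\Phi$, $0\le i<\ell$. Given a *key* $K\in\mathbb Z_q^{m\times\lambda}$, a matrix $S\in\mathbb Z_q^{J\times m}$, and integer noise matrices $E,E'$, define

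$$\mathrm{Lock}(K,\Phi;S,E,E')=(Y_1,Y_2)=(SB+E+\Phi^\uparrow,\ SR+E'+UK).$$

If $d=\mathrm{hash}(x)$, then

$$Y_1x-Y_2d+U(Kd)=\Phi^\uparrow x+Ex-E'd. \tag{1}$$

Hence anyone who knows $x$ and the single vector $Kd$ can *open* the lock and decode $\Phi x$, provided the noise is small. The vector $\Phi x$ is $N$ times as long as $Kd$. One opening can therefore supply the vectors that all neighbors need for their own openings.

**Secrets.** A *secret* $\sigma$ has three kinds of entries:

- *uniform entries*: a vector $s\in\mathbb Z_q^m$, and matrices $K^{u,j},S^{u,j}$ for all $u\in[N]$ and $1\le j<L$;
- *short entries*: vectors $r,e\in\mathbb Z^\mu$, and matrices $E^{u,j},E'^{u,j}$ for the same $u,j$;
- an integer $\eta$.

In a *fresh secret of time $t$*, all entries are independent. The uniform entries are uniform in $\mathbb Z_q$, the short entries are uniform integers in $[-\beta^{t+1},\beta^{t+1}]$, and $\eta$ is a uniform integer in $[-\beta^{L+t+2},\beta^{L+t+2}]$.

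Given $\sigma$ and a value $y\in\mathbb Z_q$, we define a last key $K^{u,L}$, the same for all $u$. Only its first row is nonzero. That row is the linear form which, for $P\in\mathbb Z_q^m$ and $P'\in\mathbb Z_q^\mu$, maps

$$(1,\mathrm{bits}(P),\mathrm{bits}(P'))\ \longmapsto\ y+\eta+\langle s,P\rangle-\langle r,P'\rangle. \tag{2}$$

Let $\Phi^j$ be the matrix with $\Phi^jx=(K^{u,j}x^{(u)})_{u\in[N]}$. The *label* of $(\sigma,y)$ is

$$\Lambda(\sigma,y)=\Big(Ar,\ \ A^Ts+e,\ \ \big(\mathrm{Lock}(K^{u,j},\Phi^{j+1};S^{u,j},E^{u,j},E'^{u,j})\big)_{u\in[N],\,1\le j<L}\Big).$$

The label and all keys are additive functions of $(\sigma,y)$.

Each cell $g$ of time $t$ receives a fresh secret $\hat\sigma_g$ of time $t$ from its owner. We define

$$\sigma_g=\hat\sigma_g+\sum_{h\in\mathrm{pred}(g)}\sigma_h .$$

Quantities derived from $(\sigma_g,y_g)$ carry the subscript $g$. In general no node knows $\sigma_g$ or $y_g$, but by additivity the owner can compute the label $\Lambda_g=\Lambda(\sigma_g,y_g)$.

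> **Algorithm 1. PrivateLinear$(z)$**
>
> 1. *Labels.* For $t=0,\dots,L$, each node computes $\Lambda_g=\Lambda(\hat\sigma_g,b_g)+\sum_{h\in\mathrm{pred}(g)}\Lambda_h$ for its cells $g$ of time $t$. If $t<L$, it sends these labels to all neighbors.
> 2. *Query.* Let $P,P'$ be the first two components of $\Lambda_o$. Node $z$ sets $d_{z,L}=(1,\mathrm{bits}(P),\mathrm{bits}(P'))$. Every other node $u$ sets $d_{u,L}=0$.
> 3. *Digests.* For $j=L,\dots,1$, each node $u$ sends $d_{u,j}$ to all neighbors. If $j>1$, each node $w$ then forms $x_{w,j-1}$. Its block $u$ is $d_{u,j}$ if $u\in\Gamma[w]$ and zero otherwise, and its part $\rho$ is fresh and uniform. It sets $d_{w,j-1}=\mathrm{hash}(x_{w,j-1})$.
> 4. *Responses.* For $t=0,\dots,L-1$, each node $w$ sends to each $u\in\Gamma[w]$ the vectors $K_g^{u,t+1}d_{u,t+1}$, for all its cells $g$ of time $t$.
>    - For $t=0$, it computes them from $(\hat\sigma_g,b_g)$.
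>    - For $t\ge1$, it first obtains $K_g^{w,t}d_{w,t}$, by adding its fresh contribution to the responses received for $\mathrm{pred}(g)$. It then opens lock $(w,t)$ of $\Lambda_g$ with $x_{w,t}$.
> 5. Node $z$ obtains $K_o^{z,L}d_{z,L}$ by the same addition, and returns its first entry.

The algorithm takes $3L$ rounds. Informally, the digests let the receiver's query act on every cell that feeds into $o$, although no message depends on how far away the receiver is. The query exposes each value only under the mask in (2), and the masks cancel only in the one combination that forms $y_o$.

### 2.3. From linear iteration to arbitrary computation

The *record* of $v$ consists of a leading 1, the row of $v$ in the $N\times N$ adjacency matrix, and $\mathrm{in}_v$. For a radius $T\ge1$, the *table* of $z$ has $N$ rows. Row $w$ is the record of $w$ if $w$ is a node within distance $T$ of $z$, and is zero otherwise.

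A *$T$-local task* is given by a Boolean circuit $F$, and prescribes $\mathrm{out}_z=F(z,\text{table of }z)$. Every $T$-round algorithm with polynomial-time local computation defines such a task, because $F$ can simulate it. The coins of a randomized algorithm are treated as part of the inputs.

Set $L=8T$ and fix a name $z$. Let $\omega_v$ be the number of $T$-step walks from $z$ to $v$, where a step may also stay in place. Since $\omega_v\le N^T<q$, we have $\omega_v\not\equiv0\pmod q$ exactly when $v$ is within distance $T$ of $z$. If each node $v$ holds a number $a_v\in\mathbb Z_q$, we call

$$[a]=\sum_v\omega_v^2a_v \pmod q$$

a *hidden value*. Lemma 10 will show that one linear iteration lets $z$ learn any polynomial of degree at most four in hidden values.

> **Algorithm 2. PrivateLocal$(F,T)$**, run in parallel and independently for every name $z\in[N]$
>
> 1. *Hidden bits.* For each index $i$ needed below, every node $v$ draws a uniform $a^i_v\in\mathbb Z_q$. Put $X_i=[a^i]$. Node $z$ learns $X_i^2$ and computes its square root $\xi_i=(X_i^2)^{(q+1)/4}$. This defines a bit $\theta_i=(1+X_i/\xi_i)/2$. (If $X_i=0$, use $\xi_i=1$.)
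> 2. *Masked table.* For each table position $(w,j)$, let $Z_{w,j}=[a]$, where $a_w$ is bit $j$ of the record of $w$, and $a_v=0$ for $v\ne w$. Node $z$ learns
> $$V_{w,j}=Z_{w,j}+\sum_{i=0}^{\ell+\kappa-1}2^i\theta_{(w,j,i)}\pmod q .$$
> 3. *Encoded output.* Let $f(\theta,V)$ be the circuit that subtracts the masks, replaces each nonzero $Z_{w,j}$ by 1, and applies $F(z,\cdot)$. Let $\hat f$ be its encoding from Theorem 3 below. Node $z$ learns all bits of $\hat f(\theta,V;\theta')$, where $\theta'$ consists of further hidden bits, and decodes them.

Our main theorem is the following.

**Theorem 1.** *Assume LWE and a common random string. Algorithm 2 computes the $T$-local task defined by $F$ in $72T$ rounds, privately against every static semi-honest coalition. Message lengths and local computation are polynomial in $\kappa$, $N$, $T$ and $|F|$. The simulator treats the connected components of $G_C$ separately, with independent coins.*

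**Remark 2** *(Statistical facts).* We use two standard facts.

- *Smudging.* Shifting a uniform integer in $[-\gamma,\gamma]$ by an independent amount of magnitude at most $\mathrm{poly}(\kappa)\gamma/\beta$ changes its distribution negligibly.
- *Leftover hashing* [22]. If $A\in\mathbb Z_q^{m\times\mu}$ and $\rho\in\{0,1\}^\mu$ are uniform, then $(A,A\rho)$ is within distance $2^{-\kappa}$ of uniform.

All hybrid arguments below have polynomially many steps. Each invocation of a protocol uses its own part of the common string.

## 3. Analysis

We first analyze Algorithm 1, and then deduce Theorem 1. The deduction uses the following result of Applebaum, Ishai, and Kushilevitz [21,23]. They assume a pseudorandom generator computable in $\mathrm{NC}^1$, which our LWE assumption provides [24].

**Theorem 3.** *From a polynomial-size Boolean circuit $f$, one can efficiently construct a function $\hat f(x;\theta')$ in which each output bit depends on at most four input bits, with two properties. An efficient decoder recovers $f(x)$ from $\hat f(x;\theta')$. An efficient simulator, given only $f(x)$, produces a string indistinguishable from $\hat f(x;\theta')$ for uniform $\theta'$.*

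### 3.1. Analysis of PrivateLinear

**Theorem 4.** *Assume LWE and a common random string. Every linear iteration of length $L$ and width $W$ over $\mathbb Z_q$, with $q$ as in Section 2.1, can be computed privately and without error in $3L$ rounds. Messages and local computation are polynomial in $\kappa,N,W,L$. The simulator treats the components of $G_C$ separately, with independent coins.*

We begin with correctness.

**Lemma 5.** *All responses in Algorithm 1 are computed correctly, and the result differs from $y_o$ by less than $q/8$.*

**Proof.** We have $2NW\le\beta$. By induction on $t$, the short entries of $\sigma_g$ for a cell of time $t$ have magnitude at most $2\beta^{t+1}$, and $|\eta_g|\le2\beta^{L+t+2}$.

The noise in (1) is therefore at most $2(M+\lambda)\beta^{L}<q/8$. By induction on $t$, node $w$ holds the correct vector $K_g^{w,t}d_{w,t}$ and decodes $\Phi_g^{t+1}x_{w,t}$ exactly. For each $u\in\Gamma[w]$, this contains $K_g^{u,t+1}d_{u,t+1}$.

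Finally, $P=Ar_o$ and $P'=A^Ts_o+e_o$. By (2), the result is $y_o+\eta_o-\langle r_o,e_o\rangle$. Its error is at most $(2+4\mu)\beta^{2L+2}<q/8$. □

Now fix the network, the inputs and a coalition $C$. Call a cell honest if its owner is. The *transcript* consists of the common string, the coalition's coins, and all messages from honest nodes to the coalition. The view is efficiently computable from the transcript and the coalition's inputs.

For any assignment $y=(y_g)$ of values to the honest cells, define an experiment $\mathrm{Ideal}(y)$. The coalition follows Algorithm 1, and the honest nodes behave as follows.

- Each honest cell $g$ gets an independent fresh secret $\sigma_g$ of its time, and has label $\Lambda(\sigma_g,y_g)$.
- An honest node $w$ sets $d_{w,L}$ as prescribed. For $j<L$, it uses $x_{w,j}=(1,0,\dots,0,\rho)$ with fresh $\rho$.
- Responses are computed directly from $(\sigma_g,y_g)$ and the digests.

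In this experiment, honest nodes do not communicate with each other. The rest of the network can affect the transcript only through $y$.

**Lemma 6.** *If $y$ consists of the true values, the real transcript is close to that of $\mathrm{Ideal}(y)$.*

**Proof.** By Lemma 5, we may compute the honest labels and responses directly from $(\sigma_g,y_g)$ and the digests. After this change, $\hat\sigma_g$ is used only to define $\sigma_g$, and an honest $x_{w,j}$ is used only to define $d_{w,j}$.

Go through the honest cells in order of time. Given all earlier secrets, $\sigma_g$ is $\hat\sigma_g$ plus a fixed shift. The uniform entries remain uniform. Every other entry is shifted by at most $2NW/\beta$ times the bound on its fresh range. By smudging, we may replace $\sigma_g$ by an independent fresh secret.

Next, go through the honest digests for $j=L-1,\dots,1$. The vector $Bx_{w,j}$ is the sum of $B'\rho$ and a term that does not involve $\rho$, where $B'$ consists of the last $\mu$ columns of $B$. By leftover hashing, it is close to uniform given $B$ and everything generated earlier. This holds whatever the blocks of $x_{w,j}$ are, so we may set them to zero. □

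It remains to determine how $\mathrm{Ideal}(y)$ depends on $y$. We first show that an opened lock reveals only $\Phi x$. Write $\iota\in\mathbb Z^\lambda$ for the first unit vector.

**Lemma 7.** *Suppose that $x,\Phi,\Phi'$ and side information are generated efficiently from the common string, with $\Phi x=\Phi'x$. Put $d=\mathrm{hash}(x)$. Independently, let $K,S$ be uniform, and let $E,E'$ have uniform entries in $[-\gamma,\gamma]$, where $\gamma\ge\beta$. Then $(Kd,\mathrm{Lock}(K,\Phi;S,E,E'))$ and $(Kd,\mathrm{Lock}(K,\Phi';S,E,E'))$ are indistinguishable, even given the common string and all the generated data.*

**Proof.** Put $\Pi=I-d\iota^T$. Since the first entry of $d$ is 1, the linear map $Y\mapsto Y\Pi$ is a projection onto the matrices that annihilate $d$.

Draw uniform $K_0,S_0$, and draw $E_0,E_0'$ with entries from $\chi$. Make the substitutions

$$K\to K+K_0\Pi,\qquad S\to S+S_0,\qquad E\to E+E_0,\qquad E'\to E'+E_0'\Pi+E_0x\iota^T .$$

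By smudging, the distribution changes negligibly. The vector $Kd$ does not change.

Put $Z_1=S_0B+E_0$ and $Z_2=UK_0+E_0'$. Since $R=R\Pi+Bx\iota^T$, the substitutions add to the lock the pair

$$\big(Z_1,\ \ Z_1x\iota^T+(Z_2+S_0R)\Pi\big).$$

The matrices $K_0,E_0'$ occur only in $Z_2$, so by LWE we may replace $Z_2$ by a uniform matrix. Then $Z_2+S_0R$ is uniform and independent of $(S_0,E_0)$. Now $S_0,E_0$ occur only in $Z_1$, so by LWE we may make $Z_1$ uniform as well.

The added pair is now uniform on the subspace $\{(Y_1,Y_2):Y_1x=Y_2d\}$. This subspace contains $(\Phi^\uparrow-\Phi'^\uparrow,0)$. The resulting distribution is therefore the same for $\Phi$ and $\Phi'$. □

For an honest cell $g$, define

$$p_g=Ar_g,\qquad p_g'=A^Ts_g+e_g,\qquad \nu_g=y_g+\eta_g+\langle s_g,P\rangle-\langle r_g,P'\rangle .$$

Call the receiver *remote* if the name $z$ is unused, or if no honest node lies within distance $L$ of $z$.

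**Lemma 8.** *The transcript of $\mathrm{Ideal}(y)$ is indistinguishable from the output of an efficient randomized procedure, not depending on $y$, that is given the common string, the coalition's coins, and the triples $(p_g,p_g',\nu_g)$ of the honest cells. If the receiver is remote, the procedure does not need the $\nu_g$.*

**Proof.** The pair $(P,P')$ is determined by the $p_g,p_g'$, the common string and the coalition's coins. We can therefore generate all vectors $x_{u,j}$ and all digests before generating any lock. Treat unused names like honest nodes, with last digest zero.

For every $u\in[N]$ and $j<L$, we then have $d_{u,j}=\mathrm{hash}(x_{u,j})$. Block $u'$ of $x_{u,j}$ is either zero or $d_{u',j+1}$. Every digest is zero or has first entry 1.

For an honest cell $g$, put

$$\bar K_g^{u,j}=(K_g^{u,j}d_{u,j})\,\iota^T,$$

and build $\bar\Phi_g^j$ from these matrices as $\Phi_g^j$ is built from the keys. We have $\bar K_g^{u,j}d_{u,j}=K_g^{u,j}d_{u,j}$. Hence

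$$\bar\Phi_g^{j+1}x_{u,j}=\Phi_g^{j+1}x_{u,j}\qquad\text{for all } u \text{ and all } j<L .$$

For $j=1,\dots,L-1$ in this order, and for each $g$ and $u$, replace $\Phi_g^{j+1}$ by $\bar\Phi_g^{j+1}$ in lock $(u,j)$ of $g$. At that moment, the locks of level $j-1$, if any, have already been changed. So outside its own lock, the key $K_g^{u,j}$ occurs only through $K_g^{u,j}d_{u,j}$. The other randomness of that lock occurs nowhere else. Lemma 7 thus shows that each replacement is undetectable.

In the end, the last key $K_g^{u,L}$ occurs only through $K_g^{u,L}d_{u,L}$. This vector is $(\nu_g,0,\dots,0)^T$ if $u$ is the receiver, and zero otherwise. Apart from the given triples, everything can now be generated from independent randomness. This proves the first claim.

Suppose that the receiver is remote. If its name is unused, all last digests are zero, and no $\nu_g$ occurs. Otherwise, a member $u$ with an honest neighbor has distance at least $L$ from $z$. The digest $d_{u,j}$ can depend on $d_{z,L}$ only if this distance is at most $L-j$, which is less than $L$. So the honest messages are unchanged if we compute them from the digests that would result from $d_{z,L}=0$. Applying the argument above to those digests, no $\nu_g$ occurs. □

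For an honest cell $g$, let $c_g$ be the number of paths from $g$ to $o$, along the predecessor relation, in which all cells after $g$ belong to the coalition. If $z$ is honest, then $c_o=1$ and all other $c_g$ vanish. Always $0\le c_g\le(NW)^L<\beta^L$. Unrolling the recurrences through the coalition's cells gives

$$\sigma_o=\sigma_C+\sum_{g\text{ honest}}c_g\sigma_g,\qquad y_o=y_C+\sum_{g\text{ honest}}c_gy_g. \tag{3}$$

Here $\sigma_C$ and $y_C$ depend only on the coalition's coins and inputs. We use (3) to define $\sigma_o$ in $\mathrm{Ideal}(y)$. The bounds in the proof of Lemma 5 continue to hold there.

If the receiver is not remote, there is a *pivot*: an honest cell $*$ with $c_*\not\equiv0\pmod q$. For honest $z$, take $*=o$. Otherwise, take an honest node nearest to $z$, say at distance $j\le L$. Its guard cell of time $L-j$ reaches $o$ through the guard cells along a shortest path, and all later nodes on this path belong to $C$.

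**Lemma 9.** *Suppose that the receiver is not remote, and that $\sum_gc_gy_g=\sum_gc_gy_g'$ in $\mathbb Z_q$. Then the families $(p_g,p_g',\nu_g)_g$ in $\mathrm{Ideal}(y)$ and $\mathrm{Ideal}(y')$ are indistinguishable, jointly with the common string and the coalition's coins.*

**Proof.** Fix a pivot $*$, and let $\mathbf 1_g$ denote the indicator vector of $g$. The vectors $c_*\mathbf 1_g-c_g\mathbf 1_*$, for $g\ne*$, form a basis of the hyperplane $\sum_gc_gy_g=0$. It therefore suffices to treat

$$y'=y+\alpha(c_*\mathbf 1_g-c_g\mathbf 1_*)$$

for one cell $g\ne *$ and one $\alpha\in\mathbb Z_q$.

By smudging, we may replace $r_*$ by $\bar r+\rho$, where $\bar r$ has the distribution of $r_*$ and $\rho\in\{0,1\}^\mu$ is uniform. Put $a=A\rho$, and let $\bar r_o$ be given by (3) with $\bar r$ in place of $r_*$. Then

$$p_*=A\bar r+a,\qquad P=A\bar r_o+c_*a .$$

The only other occurrence of $\rho$ is in $\nu_*$, through the term

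$$-\langle\rho,P'\rangle=-\langle s_o,a\rangle-\langle\rho,e_o\rangle .$$

We have $|\langle\rho,e_o\rangle|\le2\mu\beta^{L+1}$. The integer $\eta_*$ occurs only in $\nu_*$, and its range bound is at least $\beta^{L+2}$. By smudging, we may drop $\langle\rho,e_o\rangle$. Now $\rho$ occurs only through $a$. By leftover hashing, we may take $a$ uniform and independent of $A$.

Compute $P'$ from the $p_h'$ and the coalition's coins. Then $s_g$ occurs in exactly three places:

- in $p_g'=A^Ts_g+e_g$;
- in $\nu_g$, through $\langle A^Ts_g,\bar r_o\rangle+c_*\langle s_g,a\rangle$;
- in $\nu_*$, through $-c_g\langle s_g,a\rangle$.

Draw $\bar e\in\mathbb Z^\mu$ and $\bar e_0\in\mathbb Z$ from $\chi$, and substitute

$$e_g\to e_g+\bar e,\qquad \eta_g\to\eta_g+\langle\bar e,\bar r_o\rangle+c_*\bar e_0,\qquad \eta_*\to\eta_*-c_g\bar e_0 .$$

The first shift has polynomial magnitude, and the other two have magnitude at most $\mathrm{poly}(\kappa)\beta^{L+1}$. So smudging applies to all three.

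After this, $s_g,\bar e,\bar e_0$ occur only through

$$A^Ts_g+\bar e\qquad\text{and}\qquad\zeta=\langle s_g,a\rangle+\bar e_0 .$$

By LWE for the matrix $[A\mid a]$, we may replace both by independent uniform values. The variable $\zeta$ occurs only as $c_*\zeta$ in $\nu_g$ and as $-c_g\zeta$ in $\nu_*$. Passing from $y$ to $y'$ is thus the same as replacing $\zeta$ by $\zeta+\alpha$, which does not change the distribution. □

**Proof of Theorem 4.** Correctness follows from Lemma 5 and decoding. The $\ell$ copies are independent, and the output cell of copy $i$ has as its value $2^i$ times the receiver's output. It therefore suffices to simulate one copy, given its $y_o$ when $z\in C$.

If $z\in C$, the simulator computes $y_C$ and the $c_g$ from the coalition's inputs. If some $c_*$ is nonzero, it sets $y_*'=(y_o-y_C)/c_*$ and $y'_g=0$ for all other $g$. In every other case it sets $y'=0$. It then runs $\mathrm{Ideal}(y')$.

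Only the honest nodes adjacent to $C$ are needed for this, and they do not interact. So the simulator needs only $G_C$, and it works on each component separately.

By Lemma 6, the real transcript is close to that of $\mathrm{Ideal}(y)$ for the true values $y$. We compare this with $\mathrm{Ideal}(y')$ in three cases.

- If the receiver is remote, the two are indistinguishable by the last claim of Lemma 8.
- If $z\in C$ is not remote, then $\sum c_gy_g=\sum c_gy'_g$ by (3), and Lemmas 8 and 9 apply.
- If $z$ is honest, no message depends on the value of the cell $o$, so we may first change that value to zero. Both weighted sums are then zero, and Lemmas 8 and 9 apply again. □

### 3.2. Analysis of PrivateLocal

**Lemma 10.** *Suppose that the nodes hold their contributions to polynomially many hidden values, and that $z$ holds a polynomial of degree at most four in these values. Then $z$ can learn the value of the polynomial privately in $24T$ rounds.*

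**Proof.** We give a linear iteration of length $8T$, and apply Theorem 4. Use one register for each possible monomial of degree at most four. Initially it holds the coefficient of that monomial at $z$, and zero at all other nodes.

A factor $[a]$ is processed in $2T$ steps. In each step, node $v$ sums the register over $\Gamma[v]$. In step $T$ it also multiplies the sum by $a_v$. In step $2T$, every node other than $z$ multiplies the sum by zero. Since walks are reversible, these steps multiply the entry at $z$ by $\sum_v\omega_va_v\omega_v=[a]$, and leave zero elsewhere.

Registers with fewer than four factors are copied during the remaining steps. In the last step, $z$ also adds up all registers. □

**Proof of Theorem 1.** Each $\theta_i$ is an affine function of $X_i$, with coefficients known to $z$ after Step 1. Each output bit of $\hat f$ is a polynomial of degree at most four in the hidden bits, with coefficients known to $z$ after Step 2. Each of the three steps thus consists of parallel applications of Lemma 10, for a total of $72T$ rounds.

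Each $X_i$ is uniform, because $\omega_z\not\equiv0$. Except with negligible probability, all $X_i$ are nonzero, and then all $\theta_i$ lie in $\{0,1\}$. Moreover, $Z_{w,j}\ne0$ exactly when entry $(w,j)$ of the table of $z$ is 1. Hence $f(\theta,V)=\mathrm{out}_z$, and the algorithm is correct.

For privacy, fix the numbers $a_v^i$. Theorem 4 has no error, so this fixes the inputs and the answers of all linear iterations. These iterations use independent coins, and we may replace their views by simulated ones, one at a time. The coalition's inputs to each iteration are determined by its original inputs, its numbers $a_v^i$, and the earlier answers that it received. It remains to simulate the answers given to each $z\in C$, jointly with the coalition's numbers. Different receivers use independent numbers, so we can consider them separately.

From $G_C$, the simulator can tell whether all nodes within distance $T$ of $z$ belong to $C$. If so, it knows the table of $z$, the weights $\omega_v$ and all relevant $a_v^i$. It computes the answers exactly.

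Otherwise, some honest $w$ has $\omega_w\not\equiv0$. The $X_i$ are then independent and uniform, even given the coalition's numbers. Conditioned on the nonzero squares $X_i^2$, the bits $\theta_i$ are independent and uniform.

The bits $\theta'$ are used only in Step 3. By Theorem 3, we may replace the answer of that step by a simulation from $\mathrm{out}_z$. The remaining hidden bits then occur only in the masks of Step 2, and each mask is within distance $2^{-\kappa}$ of uniform modulo $q$. So the simulator answers Step 1 with squares of uniform elements, Step 2 with uniform elements, and Step 3 with the simulated encoding.

In both cases, it uses only the component of $G_C$ that contains $z$. □

### 3.3. Stopping without a bound on the diameter

If $T\ge\mathrm{diam}(G)$, every table contains the whole network, and Theorem 1 applies to arbitrary functions. If no such bound is known, a protocol that stops in time $\Theta(\mathrm{diam}(G))$ necessarily discloses the order of magnitude of the diameter. Nothing more needs to be disclosed.

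**Corollary 11.** *Under the assumptions of Theorem 1, let $G$ be connected with at least two nodes, and suppose that no bound on its diameter other than $N$ is known. Every polynomial-time function of $G$ and the inputs, with one output per node, can be computed privately in $O(\mathrm{diam}(G))$ rounds, if $\lceil\log_2\mathrm{diam}(G)\rceil$ is counted as part of each output.*

**Proof.** For $T=1,2,4,\dots$, run the following $T$-local task. If the table contains all neighbors of all its nodes, and the graph that it describes has diameter at most $T$, output the function. Otherwise output "continue."

A table that is closed under taking neighbors describes all of $G$. So all nodes continue when $T<\mathrm{diam}(G)$, and all finish otherwise. The running times form a geometric series. The outputs of all the tasks are determined by the final outputs and $\lceil\log_2\mathrm{diam}(G)\rceil$, so the simulators can be run one after another. □

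### 3.4. Short messages on rapidly mixing networks

The messages in Theorem 1 grow with $N$, whereas a main attraction of [1] is that a node's work per round does not. We can recover this kind of scaling when random walks quickly leave the coalition.

Let $\pi$ be the stationary distribution of the lazy random walk on a connected graph $G$. Let $\tau_{\rm mix}$ be a public bound such that, after $\tau_{\rm mix}$ steps from any start, the walk is at each node $w$ with probability at least $\pi(w)/2$.

**Theorem 12.** *Assume LWE and a common random string. Consider a $T$-round algorithm for networks of maximum degree $\Delta$, in which the entire computation of one node is a circuit of size $Q\ge T+\Delta$. For public $\delta>0$, its outputs can be computed in $O(\kappa T\tau_{\rm mix}/\delta)$ rounds, with messages of length $\mathrm{poly}(\kappa,\tau_{\rm mix},1/\delta,Q)$. The computation is private against every static semi-honest coalition $C$ with $\pi(C)\le1-\delta$.*

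The degree of this polynomial is fixed, while $N$ may be any polynomial in $\kappa$. Thus, if $\tau_{\rm mix}$, $1/\delta$ and $Q$ are polylogarithmic in $N$, both rounds and message lengths can be made an arbitrarily small fixed power of $N$.

**Proof.** Put $H=1+\tau_{\rm mix}\lceil2\kappa/\delta\rceil$. As in [4], start one walk of $H$ steps along every directed edge. At each step, each node uses a fresh uniform permutation to match its incoming edges with its outgoing edges. Then every directed edge carries exactly one walk in each step, and each individual walk is a simple random walk after its first step.

A lazy walk ends a block of $\tau_{\rm mix}$ steps at an honest node with probability at least $\delta/2$. A simple walk visits all nodes that the corresponding lazy walk visits in the same number of steps. Hence each walk misses the honest nodes with probability at most $e^{-\kappa}$. We fix permutations for which every walk meets an honest node; the others have negligible total probability.

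Turn each walk into a virtual path with names $1,\dots,2H+2$, by letting each visited node host *two* consecutive virtual nodes. A physical edge carries $2H$ virtual edges, identified by their step and direction. Each virtual node draws a random string, and the XOR of these strings is the *tape* of the path. The path that starts on the first edge of $v$ is the *guardian* of $v$.

We make $T+2$ calls to Theorem 1 on all paths in parallel, with radius $2H+1$. Each virtual node supplies its string. Only virtual node 1 supplies further input or receives output. On paths that are not guardians, it supplies a flag that makes the output zero. All formats are padded to degree $\Delta$. We use a semantically secure public-key encryption scheme without decryption errors, which LWE provides [5].

- In call 0, the guardian derives a key pair from its tape and outputs the public key. Node $v$ sends this key to its neighbors.
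- In call $j$, for $1\le j\le T$, node $v$ supplies its input, its neighbors' public keys, and all ciphertexts that it has received. The guardian decrypts them and runs the program of $v$ up to round $j$. It outputs the messages of that round, each encrypted for its recipient using an unused part of the tape. Node $v$ forwards these ciphertexts.
- In call $T+1$, the guardian performs the same simulation to the end, and outputs $\mathrm{out}_v$.

The outputs are correct, and the bounds on rounds and message lengths follow from Theorem 1.

For privacy, fix the strings, and replace the view of each call by its simulation, one path at a time. The paths may share the common string of a call, since the simulator only reads that string.

On a virtual path, each component of the coalition's graph is a maximal segment hosted by $C$, together with its honest neighbors. Two segments never share an honest neighbor, because an honest visit contributes two virtual nodes. The segments are determined by $G_C$ and the coalition's own permutations. By the last statement of Theorem 1, they can be simulated without knowing which of them lie on the same path.

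What remains to be simulated are the public keys, the ciphertexts and the final outputs seen by the coalition. Each path has an honest host, so the tapes are independent and uniform even given the coalition's strings. The plaintexts and the final outputs are those of the original algorithm, and can be generated without any secret key. By semantic security, we may therefore replace all plaintexts by zeros. The resulting view is generated from $G_C$ and the coalition's inputs and outputs alone. □

## 4. Conclusions

We have shown that, under LWE and with a common random string, a network can compute any efficient local function while revealing only the outputs to a semi-honest coalition, at the price of a constant factor in the number of rounds. This gives a formal answer to the privacy question of [1], and it determines the round complexity of topology-hiding computation in this model up to a constant factor.

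The result is one of principle. We have not tried to optimize the polynomials, and they are large. The most interesting remaining question is whether the strengths of Theorems 1 and 12 can be combined. Can an algorithm with short messages be made private against arbitrary coalitions, on arbitrary graphs, with only a small overhead in both rounds and bandwidth? In our construction the obstacle is that each label contains separate locks for every name.

It would also be desirable to remove the common string, or to obtain the same round bound from other assumptions. Finally, nodes that crash or deviate raise a different issue, since some leakage is then unavoidable [3,9,12]. We do not know whether that leakage can be kept small in $O(T)$ rounds.
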